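\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\LL}{{\mathfrak L}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\Comm}{\operatorname{Comm}}
\newcommand{\dotex}{{\frac{d}{dt}}}

\begin{document}

\title{From local to global convergence of observers under random inputs: a symmetry criterion for controllable kinematics on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when local convergence of an observer forces global convergence. The system is control-affine, its state space is a compact manifold, and its control vector fields are bracket generating. The input consists of independent random blocks whose common law has full support, and is therefore unbounded. An observer is a copy of the system with a bounded-gain correction and possibly sampled resets. We prove that every locally convergent observer converges almost surely from every initial condition if and only if the control vector fields have no hidden symmetry. A hidden symmetry is a finite-valued symmetry, or an isometric fibration, of some quotient system. The main step shows, in every dimension and without genericity or analyticity, that nothing else can keep two states apart under all common inputs. As an application, in the absence of hidden symmetry, an extended Kalman filter with its covariance saturated at a large enough level converges globally under an infinitesimal observability condition.
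\end{abstract}

\section{Introduction}

Symmetries came into observer design as an aid to convergence. Bonnabel, Martin and Rouchon~\cite{BMR} described the correction terms that respect a given Lie group action, and they expected such terms to enlarge the region of attraction. Global or almost global designs have since been found for several classes of symmetric systems, see e.g.~\cite{LTM,HMH,GHM,LS}. The general guarantees for the extended Kalman filter, invariant or not, are local~\cite{RU,BB}. The examples of~\cite{BMR} also show symmetry working against convergence. Their car observer has a set of wrong estimates from which no maneuver escapes. Their navigation observer has a second attractor, because of the ``spin'' symmetry $q\mapsto -q$. This suggests a question: when the input is rich, can anything other than a symmetry prevent a locally convergent observer from converging globally?

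We show that the answer is no in the following setting. The system is $\dotex x=f_0(x)+\sum u_if_i(x)$ on a compact manifold, with $f_1,\dots,f_m$ bracket generating. The input is a sequence of independent random blocks with full support. The observer has bounded gain between sampling times, and its local convergence is uniform in its internal state. Then local convergence implies almost sure global convergence, for all outputs and all such observers, exactly when $f_1,\dots,f_m$ have no hidden symmetry (theorem~\ref{main:thm}). A hidden symmetry is a symmetry of compact type carried by a quotient of the system (definition~\ref{hidden:def}). When there is one, some locally convergent observer is not even almost globally convergent. The core of the paper is deterministic (theorem~\ref{sync:thm}): either any two states can be brought arbitrarily close by a common input, or there is a hidden symmetry. The results are qualitative. They rely on occasional large inputs and give no practical bound on the transient.

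The paper is organized as follows. Section~\ref{th:sec} gives the definitions and the two theorems, then their proofs. The proof of theorem~\ref{sync:thm} cuts the system into indecomposable pieces. These are studied in subsection~\ref{inf:sec} when their Lie algebra has infinite dimension, and in subsection~\ref{fin:sec} otherwise. Section~\ref{ex:sec} treats three examples: the extended Kalman filter, systems on the circle and the sphere, and a car on a closed surface.

General global observers are usually obtained by immersion in a larger space~\cite{AP}, or under geodesic conditions on the output map~\cite{SP}. Here the local observer is left as it is. The probabilistic mechanism is not new: in the theory of synchronization by noise, local stability becomes global once pairs of points can be brought together~\cite{Bax,FGS,New}. That property of pairs is a hypothesis in those works. It holds for generic vector fields~\cite{AS}. Its failure is understood on the circle, where it is due to a rotation structure or a finite covering~\cite{Ant,KN}. To our knowledge, theorem~\ref{sync:thm} is the first classification for controllable systems in arbitrary dimension. The structure theory of minimal flows~\cite{EGS} does not give it, since that theory enlarges the space and leaves a weakly mixing stage undecided. Cascade decompositions deduced from a given symmetry can be found in~\cite{GM,WLG}. Our argument goes in the opposite direction.

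\section{Hidden symmetries, observers and convergence}\label{th:sec}

\subsection{Basic assumptions}

Let $\XX$ be a compact connected manifold without boundary, of dimension $n\geq1$. We fix a Riemannian metric on it, with distance $d$. The system is
\begin{equation}\label{sys:eq}
\dotex x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad y=h(x)\in\RR^p,
\end{equation}
where all the data are $C^\infty$. The signals $u$ and $y$ are known. We call $\dotex x=\sum_{i\geq 1} u_if_i(x)$ the \emph{kinematics}. We denote by $\GG$ the group generated by the flows of $f_1,\dots,f_m$. We make two assumptions.
\begin{itemize}
\item[(H1)] The fields $f_1,\dots,f_m$ and their iterated brackets span every tangent space.
\item[(H2)] The blocks $u^k=u(k+\cdot)|_{[0,1]}$, $k\geq0$, are independent and identically distributed. Their law charges every nonempty open subset of $L^1([0,1],\RR^m)$, and $\EE\|u^0\|_1^2<\infty$.
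\end{itemize}
Independent Brownian bridges of any positive variance satisfy (H2). We write $\FF_k$ for the $\sigma$-field generated by $u^0,\dots,u^{k-1}$.

We use the orbit theorem~\cite{Sus}. The orbits of a group generated by flows are immersed submanifolds. Their tangent spaces are spanned by the images of the generating fields under the group. By (H1), $\GG$ is transitive on $\XX$. Composing the flows of $n$ fields $g_*f_i$ independent at a point $z$, we obtain a \emph{local section} at $z$. This is a smooth family of group elements $g_w$, defined for $w$ near $z$, with
\begin{equation}\label{section:eq}
g_z=\mathrm{id},\qquad g_wz=w .
\end{equation}
Local sections show that invariant distributions and metrics are automatically smooth.

\subsection{Hidden symmetries}

A \emph{factor} of the kinematics is a surjective submersion $\XX\to\QQ$ along which $f_1,\dots,f_m$ project. The space $\XX$ itself and the one-point space are factors. The group $\GG$ acts on each factor, and it acts diagonally on pairs of points. We denote the diagonal of any square by $\Delta$.

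\begin{defn}\label{hidden:def}
The kinematics has a \emph{hidden symmetry} if some factor $\QQ$ carries one of the following.
\begin{itemize}
\item[(S1)] A nonempty $\GG$-invariant set $\Sigma\subset(\QQ\times\QQ)\setminus\Delta$ whose sections $\Sigma(z)=\{z':(z,z')\in\Sigma\}$ are finite.
\item[(S2)] A further factor $\QQ\to\BB$, with $\dim\BB<\dim\QQ$, and a $\GG$-invariant Riemannian metric along its fibers.
\end{itemize}
\end{defn}

Both cases are symmetries in the sense of~\cite{BMR}, with a trivial action on the input. In case (S1), local sections show that $\Sigma$ is a compact submanifold. It is locally the union of the graphs of finitely many maps $\sigma$ satisfying $D\sigma\cdot f_i=f_i\circ\sigma$. The map $q\mapsto-q$ on unit quaternions is a single-valued example.

In case (S2), let $G$ be the compact isometry group of one fiber. The isometries from this fiber onto all the fibers form a principal $G$-bundle over $\BB$. The kinematics lifts to a $G$-invariant system on this bundle, and $\QQ$ is its quotient by a closed subgroup of $G$.

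\subsection{Characterization of the local-to-global property}

\begin{defn}\label{obs:def}
An \emph{observer} holds at each integer time $k$ an estimate $\hat x_k\in\XX$ and an internal state $\zeta_k$ in some measurable space. It first resets the estimate to a value $\hat x(k)$ determined by $\hat x_k$, $\zeta_k$ and $y(k)$. On $[k,k+1)$ it obeys
\[
\dotex\hat x=f(\hat x,u)+v,\qquad |v|\leq\kappa\,|y-h(\hat x)|,
\]
with $\kappa$ a constant, and $\hat x_{k+1}$ is the left limit of $\hat x$ at $k+1$. The correction $v$ and the state $\zeta_{k+1}$ are determined by $(\hat x_k,\zeta_k)$ and by the signals $u,y$ on the interval. All these rules are measurable and independent of $k$.
\end{defn}

The simplest case has no reset and no internal state:
\begin{equation}\label{memoryless:eq}
\dotex\hat x=f(\hat x,u)+\Theta(\hat x,y),\qquad \Theta\ \text{smooth},\quad \Theta(\hat x,h(\hat x))=0.
\end{equation}

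\begin{defn}
\emph{Convergence} is the event $d(\hat x(t),x(t))\to0$. An observer is \emph{locally convergent} if there are $\delta,\rho>0$ such that convergence has probability at least $\rho$ whenever $d(\hat x_0,x(0))\leq\delta$, whatever $\zeta_0$. It is \emph{globally convergent} if convergence has probability one for every $(x(0),\hat x_0,\zeta_0)$.
\end{defn}

The null set of unfavorable inputs may depend on the initial condition. This is why the topology of $\XX$ does not rule out global convergence in this sense.

\begin{thm}\label{main:thm}
Consider~\eqref{sys:eq} on the compact manifold $\XX$, under (H1) and (H2). The following statements are equivalent.
\begin{itemize}
\item[(i)] The kinematics has no hidden symmetry.
\item[(ii)] For every output map, every locally convergent observer is globally convergent.
\item[(iii)] For every output map, every locally convergent observer of the form~\eqref{memoryless:eq} converges almost surely from almost every pair $(x(0),\hat x_0)$.
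\end{itemize}
The same holds if convergence is replaced throughout by exponential convergence.
\end{thm}

Say that a group action on a compact space is \emph{synchronizable} if $\inf_g d(gx,gx')=0$ for all $x,x'$. In topological dynamics such an action is called proximal. Equivalently, every nonempty closed invariant set of pairs meets $\Delta$. Theorem~\ref{main:thm} rests on the following result, which we prove first.

\begin{thm}\label{sync:thm}
Let $\XX$ be compact and connected, and assume (H1). If the kinematics has no hidden symmetry, the action of $\GG$ on $\XX$ is synchronizable. If it has one, $\XX\times\XX$ contains a nonempty compact invariant submanifold disjoint from $\Delta$.
\end{thm}

\subsection{Transitive pairs, invariant foliations and formal vector fields}

This subsection gathers the tools. Lemma~\ref{block:lem} adapts Cartan's proof of the closed subgroup theorem. The statement on leaf closures in lemma~\ref{fol:lem} is as in Molino's theory~\cite{Mol}. The use of closed ideals follows Guillemin~\cite{Gui}.

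\begin{defn}
A \emph{transitive pair} $(\HH,\LL)$ on a compact manifold $F$ consists of a Lie algebra $\LL$ of smooth vector fields spanning every tangent space, and a transitive group $\HH$ of diffeomorphisms that preserves $\LL$ and contains the flows $e^{tZ}$, $Z\in\LL$. The pair is \emph{prime} if $F$ is connected, $\dim F\geq1$, and the only $\HH$-invariant partitions of $F$ into closed sets are $\{F\}$ and the partition into points.
\end{defn}

A transitive pair has local sections~\eqref{section:eq}. We write $\HH_z$ for the stabilizer of $z$. We write $\LL_z^k$ for the fields of $\LL$ that vanish to order at least $k$ at $z$, and $\LL_z=\LL_z^1$. If $A$ is a space of vector fields, $A(z)$ is the space of their values at $z$.

\subsubsection{Invariant partitions}

\begin{lem}\label{block:lem}
Let $(\HH,\LL)$ be a transitive pair on $F$. The classes of an invariant partition into closed sets are the fibers of a smooth fiber bundle, along which $\LL$ projects. The stabilizer of a fiber and the fields of $\LL$ tangent to it induce a transitive pair on that fiber.
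\end{lem}

\begin{proof}
Let $Y$ be a class and $x\in Y$. An element of $\HH$ that sends one point of $Y$ into $Y$ preserves $Y$. Let $\LL_Y$ be the set of fields of $\LL$ whose flows preserve $Y$. It is a vector space, by Trotter's formula and the closedness of $Y$. Choose subspaces $\mathfrak c\subset\LL_Y$ and $\mathfrak t\subset\LL$ that evaluation at $x$ maps isomorphically onto $\LL_Y(x)$ and onto a complement of it. Then $(A,B)\mapsto e^Ae^Bx$ is a chart near the origin of $\mathfrak c\times\mathfrak t$.

In this chart $Y$ is given near the origin by $B=0$. Otherwise there are nonzero $B_j\to0$ in $\mathfrak t$ such that $e^{B_j}$ preserves $Y$. We may assume $B_j/|B_j|\to B$. Each $e^{tB}$ is a limit of integer powers of the $e^{B_j}$. Hence $B\in\LL_Y\cap\mathfrak t$, which is impossible.

So the classes are compact submanifolds, and their components are the leaves of an invariant foliation. Suppose $Z\in\LL$ is tangent to $Y$ at one point. By invariance it is tangent to the foliation along the trajectory of that point. This trajectory stays in $Y$, so $Z\in\LL_Y$. It follows that $\mathfrak t$ is a complement to $TY$ at every point of $Y$. Thus, for small $B\in\mathfrak t$, the map $(B,z)\mapsto e^Bz$ is a diffeomorphism onto a neighborhood of $Y$, and it sends each $\{B\}\times Y$ onto a class. These maps are bundle charts. The fields of $\LL$ project because their flows permute the fibers. The last assertion follows from $T_xY=\LL_Y(x)$.
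\end{proof}

All the $\LL_z$ have codimension $\dim F$ in $\LL$. Hence $\{z:\LL_z=\LL_x\}$ is the common zero set of $\LL_x$, and these sets form an invariant partition into closed sets. For a prime pair we get the alternative
\begin{equation}\label{alt:eq}
z\mapsto\LL_z\ \text{is injective,}\qquad\text{or}\qquad \LL_z=0\ \text{for all }z.
\end{equation}

\subsubsection{Invariant foliations}

We identify a foliation with its tangent distribution.

\begin{lem}\label{fol:lem}
Let $D$ be a foliation invariant under a transitive pair.
\begin{itemize}
\item[(a)] A field of $\LL$ tangent to $D$ at $z$ is tangent to $D$ on the closure of the leaf $\Lambda$ through $z$.
\item[(b)] The leaf closures form an invariant partition. In particular, if the pair is prime and $D\neq0$, every leaf is dense.
\item[(c)] Assume the pair is prime and $D\neq0$. Let $A$ be the algebra of restrictions to $\Lambda$ of the fields of $\LL$ tangent to $\Lambda$. If the Taylor series at $z$ of the elements of $A$ span a space of finite dimension, then $\dim\LL<\infty$.
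\end{itemize}
\end{lem}

\begin{proof}
(a) In a foliation chart, the transverse components of a field that preserves $D$ are constant on plaques.

(b) By compactness there is a minimal nonempty closed union of leaves. It is the closure of each of its leaves. By transitivity every leaf closure is minimal, so two of them are equal or disjoint.

(c) The flows of $A$ act transitively on $\Lambda$ and preserve $A$. So the $k$-jets of elements of $A$ form a smooth vector bundle $\mathcal J^k$ over $\Lambda$. The ranks are bounded, hence $\mathcal J^{k+1}\to\mathcal J^k$ is an isomorphism for some $k$. The $k$-jet of an element of $A$ then satisfies a linear differential equation along any curve of $\Lambda$. Therefore $\dim A<\infty$. Since $\Lambda$ is dense, restriction to $\Lambda$ is injective. By (a), the fields tangent to $\Lambda$ have finite codimension in $\LL$.
\end{proof}

\subsubsection{Formal vector fields}

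Let $\hat\LL_z=\varprojlim\LL/\LL_z^k$. It is the closure of the Taylor series of $\LL$ in the Lie algebra of formal vector fields at $z$, and $\HH_z$ acts on it by continuous automorphisms. As an inverse limit of finite-dimensional spaces it is linearly compact: a nested family of nonempty closed affine subspaces has a common point.

\begin{lem}\label{ideal:lem}
\begin{itemize}
\item[(a)] A formal field that vanishes at $z$, and commutes with formal fields whose values span the tangent space, is zero. A nonzero ideal $I$ of $\hat\LL_z$ has $I(z)\neq0$.
\item[(b)] Every nonzero closed ideal contains a minimal nonzero closed ideal. Two distinct minimal closed ideals commute.
\item[(c)] If an ideal $K$ is $\HH_z$-invariant, then $K(z)$ is the value at $z$ of an invariant foliation.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $Z$ have a nonzero lowest term of degree $k\geq1$. Some directional derivative of this term is nonzero. The bracket of $Z$ with a field pointing in that direction has order exactly $k-1$. Both claims follow.

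(b) Along a descending chain of nonzero closed ideals $I_\alpha$, the spaces $I_\alpha(z)$ share a vector $w\neq0$. The affine spaces $\{Z\in I_\alpha:Z(z)=w\}$ have a common point, so Zorn's lemma applies. If $I\neq I'$ are minimal, then $[I,I']\subset I\cap I'=0$.

(c) The translates of $K(z)$ form a smooth invariant distribution $D$. Let $\omega$ be a local one-form annihilating $D$, and let $Z,Z'\in\LL$ have values in $K(z)$. The Lie derivatives of $\omega$ along $Z$ and $Z'$ annihilate $D$. Hence $d\omega(Z,Z')=\omega([Z,Z'])$ at $z$. Now each of $Z,Z'$ is the sum of an element of $K$ and a formal field of $\hat\LL_z$ vanishing at $z$. So $[Z,Z'](z)\in K(z)$, and $D$ is involutive at $z$. By transitivity it is involutive everywhere.
\end{proof}

\subsection{Prime pairs of infinite dimension}\label{inf:sec}

For two points $x,x'$, let
\[
J(x,x')=\bigcap_{k\geq1}\overline{\LL_x^k}\ \subset\ \hat\LL_{x'},
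\]
where the bar denotes the closure of the Taylor series at $x'$. It describes the motions near $x'$ that remain available when an arbitrarily high jet at $x$ is frozen. It is a closed ideal, because $[\LL,\LL_x^{k+1}]\subset\LL_x^k$. The chain argument in the next lemma is modeled on the use of Segre sets in CR geometry~\cite{BER}.

\begin{lem}\label{free:lem}
If the pair is prime, $\dim\LL=\infty$ and $x\neq x'$, then $J(x,x')\neq0$ or $J(x',x)\neq0$.
\end{lem}

\begin{proof}
Suppose both ideals vanish, and fix $l$. As $k$ grows, the images of $\LL_x^k$ in $\LL/\LL_{x'}^l$ stabilize. By linear compactness every element of the stable image comes from $J(x,x')$, so this image is zero. The same holds with $x$ and $x'$ exchanged. Call $a,b$ \emph{linked} if $(a,b)$ or $(b,a)$ lies in the $\HH$-orbit of $(x,x')$. We have shown that for every $l$ there is $k$ such that
\begin{equation}\label{link:eq}
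\LL_a^k\subset\LL_b^l\qquad\text{for all linked }a,b.
\end{equation}

By~\eqref{alt:eq} there is $Z\in\LL_x$ with $Z(x')\neq0$. Every point of the curve $\gamma(t)=e^{tZ}x'$ is linked to $x$. The $\HH$-translates of $Z(x')$ span a nonzero invariant distribution $E$. Let $D$ be the invariant foliation generated by $E$ under brackets.

Consider the embedded submanifolds $N\subset F$ in which any two points are joined by a chain of links, of length bounded in terms of $N$ only. Single points are examples. Take $N$ of maximal dimension. We claim that $E$ is tangent to $N$. If not, there are $z\in N$ and $g\in\HH$ with $gx'=z$ and $Dg\cdot Z(x')\notin T_zN$. With a local section at $z$, the map
\[
N\times\RR\ni(w,t)\mapsto g_wg\gamma(t)
\]
is an embedding near $(z,0)$. Both $g_wg\gamma(t)$ and $w$ are linked to $g_wgx$. The image is thus a submanifold of the same kind and of larger dimension, a contradiction.

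So $D$ is tangent to $N$, and $N$ contains a neighborhood of any $z\in N$ in its leaf. Iterating~\eqref{link:eq} a bounded number of times, we find $k$ such that $\LL_z^k$ vanishes on $N$. Lemma~\ref{fol:lem}(c) then gives $\dim\LL<\infty$, a contradiction.
\end{proof}

\begin{lem}\label{inf:lem}
A prime pair with $\dim\LL=\infty$ is synchronizable.
\end{lem}

\begin{proof}
Otherwise there is a minimal nonempty closed invariant set $M\subset F\times F$ disjoint from $\Delta$. Take $(x,x')\in M$. After exchanging the two factors if necessary, lemma~\ref{free:lem} gives a minimal closed ideal $I\subset J(x,x')$. In particular
\begin{equation}\label{free:eq}
0\neq I(x')\subset\LL_x(x').
\end{equation}
Let $\mathcal I$ be the set of images of $I$ under $\HH_{x'}$, and let $K$ be their sum. By lemma~\ref{ideal:lem}(c), $K$ defines an invariant foliation $D\neq0$, whose leaves are dense. Let $I^c$ be the sum of the members of $\mathcal I$ that commute with $I$. These include all the members other than $I$.

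\emph{Step 1: $I(x')\not\subset I^c(x')$.} Suppose the contrary, so that $I^c(x')=D_{x'}$. By lemma~\ref{fol:lem}(a), the elements of $\hat\LL_{x'}$ with value in $D_{x'}$ restrict to formal fields on the leaf. Let $\hat A$ be the algebra of these restrictions. The restriction of $I$ commutes with that of $I^c$. By lemma~\ref{ideal:lem}(a), applied on the leaf, it has dimension at most $\dim D$. The same holds for every member of $\mathcal I$. Finitely many members have values spanning $D_{x'}$, and their sum restricts to an ideal $\mathfrak b$ of $\hat A$ of finite dimension. The kernel of $\mathrm{ad}:\hat A\to\mathrm{End}(\mathfrak b)$ has dimension at most $\dim D$, again by lemma~\ref{ideal:lem}(a). So $\dim\hat A<\infty$, and lemma~\ref{fol:lem}(c) contradicts $\dim\LL=\infty$.

\emph{Step 2: a finite covering.} By step 1, $I^c$ is the sum of the members other than $I$. Moreover no member has its value contained in the sum of the values of the others. So $\mathcal I$ is finite, and its members have distinct values.

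Let $\tilde F$ be the $\HH$-orbit of the subspace $\tilde x'=I(x')$ in the Grassmann bundle of $F$. Local sections show that $\tilde F\to F$ is a finite covering, possibly disconnected. The pair lifts to a transitive pair on $\tilde F$. The stabilizer of $\tilde x'$ preserves $I$ and $I^c$. These ideals thus define invariant foliations $D'$ and $D''$ of $\tilde F$. Their sum is the lift $\tilde D$ of $D$, and
\begin{equation}\label{notin:eq}
D'_{\tilde z}\not\subset D''_{\tilde z}\qquad\text{for all }\tilde z\in\tilde F.
\end{equation}
The closure of the $\tilde D$-leaf through $\tilde x'$ is a connected submanifold, by lemmas~\ref{block:lem} and~\ref{fol:lem}(b), and it projects onto $F$. So it is a component $\tilde F_0$ of $\tilde F$. Choose $\tilde x\in\tilde F_0$ above $x$. Let $\Lambda'$ be the $D'$-leaf through $\tilde x'$, and $\Lambda''$ the $D''$-leaf through $\tilde x$.

\emph{Step 3: the closures of $\Lambda'$ and $\Lambda''$ meet.} Let $\pi$ be the fibration of $\tilde F$ by the closures of the $D''$-leaves. We first check that $D'$ projects along $\pi$. Let $Z\in\LL$ be tangent to the fiber through $\tilde x'$, so that $\pi_*Z$ vanishes at $\pi(\tilde x')$. Any vector of $I(x')$ is the value of a field $Z'\in\LL$ whose one-jet is that of an element of $I$. Then $[Z,Z'](x')\in I(x')$. Projecting, we see that the linear part of $\pi_*Z$ preserves $d\pi(D'_{\tilde x'})$. The flows of such fields $Z$ preserve $D'$ and act transitively on the connected fiber. Hence $d\pi(D')$ is constant along this fiber, and by transitivity along every fiber.

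Now take a path in the $\tilde D$-leaf starting at $\tilde x'$. Since $d\pi(D'')=0$, its projection is tangent to $d\pi(D')$. Choose a smooth complement to $\ker d\pi|_{D'}$ in $D'$. By compactness the projected path lifts, from $\tilde x'$, to a path tangent to this complement. Therefore $\pi(\Lambda')$ is dense in $\pi(\tilde F_0)$. So the compact set $\pi(\overline{\Lambda'})$ contains $\pi(\tilde x)$, as claimed.

\emph{Step 4: conclusion.} The rank of the evaluation of $\LL$ at a pair $(z,z')$ is $\dim F+\dim\LL_z(z')$. It is invariant and lower semicontinuous, hence constant on the minimal set $M$. So $\LL_x(z)$ depends continuously on $z$ as long as $(x,z)\in M$. Writing $z$ for the projection of $\tilde z$, the set
\[
\Omega=\{\tilde z\in\tilde F:\ (x,z)\in M,\ D'_{\tilde z}\subset\LL_x(\tilde z)\}
\]
is therefore closed. It contains $\tilde x'$ by~\eqref{free:eq}. It is a union of orbits of the flows of $\LL_x$, and $D'$ is tangent to these orbits. Hence a trajectory of a local section of $D'$ that starts in $\Omega$ stays in $\Omega$. Thus $\overline{\Lambda'}\subset\Omega$.

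Take $\tilde z\in\overline{\Lambda'}\cap\overline{\Lambda''}$. The fields of $\LL_x$ vanish at $\tilde x$, so lemma~\ref{fol:lem}(a) gives $\LL_x(\tilde z)\subset D''_{\tilde z}$. Since $\tilde z\in\Omega$, this contradicts~\eqref{notin:eq}.
\end{proof}

\subsection{Prime pairs of finite dimension}\label{fin:sec}

Let $\Gamma$ be a discrete cocompact subgroup of a connected Lie group $G$. We use the following classical results.
\begin{itemize}
\item[(L1)] If $R$ is the radical of $G$ and $R\Gamma$ is dense, then $G$ is solvable. If $G$ is solvable, the orbits of its nilradical on $G/\Gamma$ are compact. If $G$ is nilpotent and simply connected, so are the orbits of its center \cite[8.24, 3.3, 2.17]{Rag}.
\item[(L2)] Let $G$ be semisimple without compact factors. Then $\Gamma$ has finite index in its normalizer. If $G$ has trivial center, it is a product $\prod G_i$ such that $\prod(\Gamma\cap G_i)$ has finite index in $\Gamma$ and each $\Gamma_i=\Gamma\cap G_i$ is irreducible. This means that $N\Gamma_i$ is dense in $G_i$ for every connected normal subgroup $N\neq1$ of $G_i$ \cite[Ch.~V]{Rag}.
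\item[(L3)] Let $U\subset G$ be a connected subgroup generated by Ad-unipotent one-parameter subgroups. The closure of a $U$-orbit in $G/\Gamma$ is an orbit of a closed subgroup containing $U$ \cite{Rat}.
\end{itemize}
The commensurator $\Comm(\Gamma)$ is the group of those $c\in G$ for which $\Gamma\cap c\Gamma c^{-1}$ has finite index in $\Gamma$. Equivalently, the $\Gamma$-orbit of $c\Gamma$ is finite.

\begin{lem}\label{lattice:lem}
If $G$ is semisimple without compact factors and $\Comm(\Gamma)=\Gamma$, the action of $G$ on $G/\Gamma$ is synchronizable.
\end{lem}

\begin{proof}
The center of $G$ lies in $\Comm(\Gamma)=\Gamma$, so we may assume it is trivial. With the notation of (L2), the projection of $\Gamma$ to $G_i$ normalizes $\prod_j\Gamma_j$. It therefore lies in $\Comm(\Gamma)$, and $\Gamma=\prod\Gamma_i$. The factors act independently, so we may assume $\Gamma$ is irreducible.

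Apply (L3) to the diagonal copy of $G$ in $G\times G$. The orbit closure of a pair is an orbit of a group whose Lie algebra is the sum of the diagonal and of $0\times\mathfrak j$, with $\mathfrak j$ an ideal. If $\mathfrak j\neq0$, irreducibility shows that the closure meets $\Delta$. If $\mathfrak j=0$, the orbit is compact and covers $G/\Gamma$ finitely. It then contains a pair $(\Gamma,c\Gamma)$ with $c\in\Comm(\Gamma)$, so it is $\Delta$.
\end{proof}

\begin{lem}\label{fin:lem}
Let $(\HH,\LL)$ be a prime pair with $\dim\LL<\infty$. Then it is synchronizable, or $\HH$ preserves a Riemannian metric, or some stabilizer $\HH_z$ has a finite orbit other than $\{z\}$.
\end{lem}

\begin{proof}
A nonzero ideal of $\LL$ that is stable under all automorphisms spans an invariant foliation, so its orbits are dense. Suppose that $\LL$ is semisimple and that the sum $\mathfrak k$ of its compact simple ideals is nonzero. The orbits of $\mathfrak k$ are compact and dense, so $\mathfrak k\to T_zF$ is onto. The opposite of the Killing form of $\mathfrak k$ then induces an invariant metric. We set this case aside and follow the alternative~\eqref{alt:eq}.

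\emph{Case 1: $z\mapsto\LL_z$ is injective.} The argument is close to the description of cocompact subgroups in~\cite{Wit}. The manifold $F$ embeds equivariantly in a Grassmannian of $\LL$. So $F$ and $F\times F$ embed equivariantly in projective spaces.

Let $\mathfrak r\subset\LL$ be a solvable subalgebra whose adjoint action on $\LL$ has real eigenvalues. Then $\mathfrak r$ has a fixed point in every nonempty closed invariant subset of $F$ or $F\times F$. Indeed, every projective trajectory of a matrix with real eigenvalues converges to a fixed point. One concludes by induction along a chain of subalgebras, each an ideal of codimension one in the next.

In particular the nilradical of $\LL$ vanishes at one point. Being an ideal, it vanishes everywhere. So $\LL$ is semisimple, and we may assume it has no compact ideal. Take a restricted root decomposition \cite[Ch.~VI--VII]{Kna}
\[
\LL=\mathfrak m\oplus\mathfrak a\oplus\bigoplus_\alpha\mathfrak g_\alpha,\qquad \mathfrak n=\bigoplus_{\alpha>0}\mathfrak g_\alpha .
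\]
Any nonempty closed invariant set of pairs contains a pair $(x,x')$ fixed by $\mathfrak a\oplus\mathfrak n$. We show that $x=x'$.

Let $\mathfrak s$ be $\LL_x$ or $\LL_{x'}$. It contains $\mathfrak a$, so it is the sum of $\mathfrak a$, $\mathfrak s\cap\mathfrak m$ and the $\mathfrak s\cap\mathfrak g_\alpha$. Let $\alpha>0$ and $0\neq Z\in\mathfrak s\cap\mathfrak g_{-\alpha}$. The representation theory of $\mathfrak{sl}_2$ gives $(\mathrm{ad}Z)^2\mathfrak g_\alpha=\mathfrak g_{-\alpha}$, so $\mathfrak g_{-\alpha}\subset\mathfrak s$. Hence $\mathfrak s+\mathfrak m$ is a parabolic subalgebra with the same root spaces as $\mathfrak s$. The Killing form is definite on $\mathfrak m$ and on $\mathfrak a$, and it pairs $\mathfrak g_\alpha$ with $\mathfrak g_{-\alpha}$. It follows that $\mathfrak s+\mathfrak m=(\mathfrak s\cap\mathfrak s^\perp)^\perp$.

The map $z\mapsto\mathfrak q_z=(\LL_z\cap\LL_z^\perp)^\perp$ is $\HH$-equivariant, hence continuous. The parabolic subalgebras $\mathfrak q_x$ and $\mathfrak q_{x'}$ are conjugate by an inner automorphism, and both contain $\mathfrak m\oplus\mathfrak a\oplus\mathfrak n$. So they are equal. If $x\neq x'$, primeness makes $\mathfrak q_z$ constant. It is then a parabolic ideal, hence all of $\LL$. So $\LL_x$ contains all the root spaces. They generate $\LL$, which is absurd.

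\emph{Case 2: $\LL_z=0$ for all $z$.} Then $F=G/\Gamma$, where $G$ is the simply connected group integrating $\LL$ and $\Gamma$ is discrete. Suppose the radical of $G$ is nontrivial. Its orbits are dense, so the three parts of (L1) show in turn that $G$ is solvable, nilpotent and abelian. Then $F$ is a torus, on which $\HH$ acts by affine maps. The cosets of its two-torsion subgroup contradict primeness.

So $G$ is semisimple, and we may assume it has no compact factor. If $\Comm(\Gamma)=\Gamma$, lemma~\ref{lattice:lem} applies. Otherwise $\Gamma$ has a finite orbit other than the base point $o$. An element of $\HH_o$ has the form $a\Gamma\mapsto\sigma(a)\Gamma$, where $\sigma$ is an automorphism of $G$ preserving $\Gamma$. Inner automorphisms have finite index among all automorphisms, and $\Gamma$ has finite index in its normalizer. So the image of $\Gamma$ has finite index in $\HH_o$. Thus $\HH_o$ has a finite orbit other than $\{o\}$.
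\end{proof}

\subsection{Proof of theorem~\ref{sync:thm}}

Suppose there is a hidden symmetry. In case (S1), take $\Sigma$. In case (S2), take the pairs of points of $\QQ$ that lie in a common fiber at a fixed positive distance, smaller than the injectivity radius of the fibers. In both cases we have a compact invariant submanifold disjoint from $\Delta$. Its inverse image in $\XX\times\XX$ has the same properties.

Suppose now there is no hidden symmetry. We argue by induction on the dimension, the case of a point being trivial. Let $\LL$ be the Lie algebra of all smooth fields $Z$ on $\XX$ such that $(Z,Z)$ is tangent to every $\GG$-orbit in $\XX\times\XX$. Let $\HH$ be the group generated by their flows. These flows restrict to diffeomorphisms of each orbit, so they preserve $\LL$. Moreover $\LL$ contains $f_1,\dots,f_m$. Thus $(\HH,\LL)$ is a transitive pair, $\GG\subset\HH$, and the two groups have the same orbits on pairs.

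Among the $\HH$-invariant partitions into closed sets, other than the partition into points, choose one whose classes have minimal dimension. This dimension is positive, since finite classes would give (S1). Replacing the classes by their components, lemma~\ref{block:lem} gives a factor $\XX\to\BB$ with connected fiber $F$. An invariant partition of $F$ into closed sets is carried by $\HH$ to such a partition of $\XX$. By minimality, the pair induced on $F$ is prime.

An invariant metric on $F$ would be carried by $\HH$ to all the fibers, and would give (S2). A finite orbit of a stabilizer, other than its own fixed point, would give (S1). By lemmas~\ref{inf:lem} and~\ref{fin:lem}, the pair on $F$ is synchronizable.

The factor $\BB$ satisfies (H1) and has no hidden symmetry. It is synchronizable by induction. Let $M\subset\XX\times\XX$ be nonempty, closed and $\GG$-invariant. Its image in $\BB\times\BB$ contains the diagonal, so $M$ meets $F\times F$. The intersection is closed and invariant under the stabilizer of $F$ in $\HH$. It therefore meets $\Delta$. \qed

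\subsection{Proof of theorem~\ref{main:thm}}

\emph{(i) implies (ii).} Take a locally convergent observer, with constants $\delta,\rho,\kappa$. Between resets the correction is bounded, and the distance $d=d(\hat x,x)$ satisfies $\dot d\leq C(1+|u|)d$ almost everywhere.

Fix a pair $(a,b)$. By theorem~\ref{sync:thm} there is $g\in\GG$ with $d(ga,gb)<\delta e^{-2C}$. This $g$ is the time-one map of the kinematics for some piecewise constant input $w$. Let $w_\varepsilon(t)=\varepsilon^{-1}w(t/\varepsilon)$ on $[0,\varepsilon]$, and $w_\varepsilon=0$ on $(\varepsilon,1]$. The $L^1$ norm of $w_\varepsilon$ does not depend on $\varepsilon$.

Suppose that $\|u^k-w_\varepsilon\|_1<\varepsilon$, and that the pair $(x(k),\hat x(k))$ after the reset is within $\varepsilon$ of $(a,b)$. By Gronwall's lemma, the pair at time $k+\varepsilon$ is within $O(\varepsilon)$ of $(ga,gb)$, whatever the correction. On the rest of the interval the distance is multiplied by at most $e^{2C}$. So for small $\varepsilon$ we get $d(\hat x_{k+1},x(k+1))\leq\delta$.

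Finitely many of these neighborhoods cover $\XX\times\XX$. The pair after the reset is $\FF_k$-measurable. Hence, by (H2), there is $\rho'>0$ such that
\[
\PP\bigl(d(\hat x_{k+1},x(k+1))\leq\delta\mid\FF_k\bigr)\geq\rho'\qquad\text{for all }k.
\]
By the Markov property, $\PP(\text{convergence}\mid\FF_k)\geq\rho\rho'$ for all $k$. By L\'evy's zero-one law, the left side tends almost surely to the indicator of convergence. So convergence is almost sure.

\emph{(ii) implies (iii)} trivially.

\emph{(iii) implies (i).} Suppose there is a hidden symmetry, and let $M$ be the submanifold given by theorem~\ref{sync:thm}. Take for $h$ an embedding, so that $\Theta$ may be any smooth function of $(x,\hat x)$ vanishing on $\Delta$. Put $M'=M\cup\Delta$. The fields $(f_i,f_i)$, $i\geq1$, are tangent to $M'$. By (H1), the first projection $M'\to\XX$ is a submersion. Hence
\[
V(x,\hat x)=\tfrac12\,d\bigl(\hat x,M'(x)\bigr)^2
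\]
is smooth near $M'$, with $|\nabla_{\hat x}V|^2=2V$. Its derivative along any field tangent to $M'$ is $O(V)$.

The submersion property also provides a smooth $\Theta_0$, zero near $\Delta$, such that $(f_0(x),f_0(\hat x)+\Theta_0)$ is tangent to $M'$. Choose $\Theta$ equal to $\Theta_0-\beta\nabla_{\hat x}V$ on a fixed neighborhood of $M'$. There
\[
\dot V\leq(C+C|u|-2\beta)V,
\]
with $C$ independent of $\beta$. Take $2\beta>C+C\,\EE\|u^0\|_1$. By the law of large numbers, $\int_0^t(C+C|u|-2\beta)$ tends linearly to $-\infty$. With probability at least $1/2$ it stays below a fixed constant.

So every pair close enough to $M'$ stays near $M'$ and tends to it exponentially, with probability at least $1/2$. Near $\Delta$, this says that the observer is locally convergent. Near $M$, it gives a nonempty open set of pairs from which the observer fails with probability at least $1/2$.

All these arguments apply unchanged to exponential convergence. \qed

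\section{Examples}\label{ex:sec}

\subsection{The extended Kalman filter}

Let $\phi_u$ be the time-one map of~\eqref{sys:eq} for the input block $u$. We assume infinitesimal observability:
\begin{itemize}
\item[(H3)] For every nonzero tangent vector $w$ there is a block $u$ with $D(h\circ\phi_u)\,w\neq0$.
\end{itemize}
This holds if the kinematics satisfies the observability rank condition~\cite{HK} at every point. Indeed, for $g\in\GG$ the map $g\circ e^{f_0}$ is a $C^1$ limit of maps $\phi_u$.

\paragraph{The filter} The output is sampled at integer times. The internal state is a symmetric operator $P_k$ on $T_{\hat x_k}\XX$, with $\Id\leq P_k\leq\bar p\,\Id$. With $H_k=Dh(\hat x_k)$, the equations are
\begin{equation}\label{ekf:eq}
\begin{aligned}
\Pi_k&=(P_k^{-1}+H_k^TH_k)^{-1}, &\quad v_k&=\Pi_kH_k^T\bigl(y(k)-h(\hat x_k)\bigr),\\
\hat x(k)&=\exp_{\hat x_k}v_k, & \hat x_{k+1}&=\phi_{u^k}(\hat x(k)),\\
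\tilde P_{k+1}&=A_k\Pi_kA_k^T+\Id, & P_{k+1}&=\mathrm{sat}(\tilde P_{k+1}).
\end{aligned}
\end{equation}
Here $A_k=D\phi_{u^k}\,\tau_k$, where $\tau_k$ is parallel transport along the update geodesic. The map $\mathrm{sat}$ truncates the eigenvalues at $\bar p$. This is the usual continuous-discrete filter, except for the saturation. It is an observer in the sense of definition~\ref{obs:def}, with $\kappa=0$.

Put $c_k=\exp C(1+\|u^k\|_1)$. For $C$ large, independently of $\bar p$, the number $\sqrt{c_k}$ bounds the first two derivatives of the flow on $[k,k+1]$, and $\|\tilde P_{k+1}\|\leq c_k\|P_k\|$.

\paragraph{The covariance returns to a bounded set} We claim there are $p_1\geq2$ and $\rho_1>0$, independent of $\bar p$, such that
\begin{equation}\label{return:eq}
\PP\bigl(\|\tilde P_{k+n+1}\|\leq p_1\mid\FF_k\bigr)\geq\rho_1 .
\end{equation}
The operator $S_k=\tau_k\Pi_k^{-1}\tau_k^{-1}$ satisfies $0\leq S_k\leq\bar s\,\Id$, with $\bar s=1+\sup\|Dh\|^2$. Moreover $\Pi_{k+1}^{-1}\geq\Psi(\hat x(k),S_k,u^k)$, where
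\[
\Psi(z,S,u)=S'(\Id+S')^{-1}+H^TH,\qquad S'=D\phi_u^{-T}S\,D\phi_u^{-1},\quad H=Dh(\phi_uz).
\]
The map $\Psi$ is continuous, also at singular $S$. Its value has kernel $D\phi_u(\ker S)\cap\ker H$. So if $S$ has rank at least $j$, with $j<n$, then (H3) provides a $u$ for which $\Psi$ has rank at least $j+1$.

For $s>0$, the pairs $(z,S)$ such that $0\leq S\leq\bar s\,\Id$ and $S$ has at least $j$ eigenvalues $\geq s$ form a compact set. A finite covering argument and (H2) give $s',\rho'>0$ such that, on this set, $\Psi$ has at least $j+1$ eigenvalues $\geq s'$ with probability at least $\rho'$. Apply this for $j=0,\dots,n-1$, and add one step with a bounded input. This proves~\eqref{return:eq}.

\paragraph{Error equation} We use the standard Lyapunov function~\cite{RU}. Let $e_k$ be a shortest vector with $\exp_{\hat x_k}e_k=x(k)$, and let $r_k=|P_k^{-1/2}e_k|$. Taylor's formula gives
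\[
e_{k+1}=A_k\Pi_kP_k^{-1}e_k+O(c_k|e_k|^2),
\]
with a constant depending on $\bar p$. When $\sqrt{c_k}|e_k|$ is not small, the same estimate follows from the Lipschitz bounds. We have $\Pi_k\leq P_k$ and $A_k\Pi_kA_k^T\leq(1-\|\tilde P_{k+1}\|^{-1})\tilde P_{k+1}$. Also $P_{k+1}\geq\Id$ and $P_{k+1}\geq\tilde P_{k+1}/c_k$. For $\bar p\geq p_1$ we obtain
\begin{equation}\label{r:eq}
r_{k+1}\leq(a_k+C_{\bar p}\,c_kr_k)\,r_k,\qquad
a_k=\begin{cases}
\theta=\sqrt{1-1/p_1}&\text{if }\|\tilde P_{k+1}\|\leq p_1,\\
1&\text{if }p_1<\|\tilde P_{k+1}\|\leq\bar p,\\
c_k&\text{otherwise.}
\end{cases}
\end{equation}

\paragraph{Convergence of the error system} Saturation is rare. Indeed, by~\eqref{return:eq}, for $k\geq l\geq n+1$,
\[
\PP\bigl(\|\tilde P_{k+1}\|>\bar p\mid\FF_{k-l}\bigr)\leq\eta:=(1-\rho_1)^{\lfloor l/(n+1)\rfloor}+\PP(p_1c_0\cdots c_l>\bar p).
\]
By the Cauchy--Schwarz inequality,
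\[
\EE(\log a_k\mid\FF_{k-l})\leq\rho_1\log\theta+(\eta\,\EE\log^2c_0)^{1/2}.
\]
Fix $l$ large. Then for all large $\bar p$ the right side is at most $-3\gamma$, for some $\gamma>0$. Put $\ell_k=\log(a_k+C_{\bar p}c_k\delta)$. For small $\delta$ we have $\EE(\ell_k\mid\FF_{k-l})\leq-2\gamma$. Moreover $\EE\ell_k^2\leq C'$, uniformly in the initial condition.

Along each residue class modulo $l+1$, the variables $\ell_k-\EE(\ell_k\mid\FF_{k-l})$, $k\geq l$, are the increments of a martingale $(N_j)$. The H\'ajek--R\'enyi--Chow inequality~\cite{Cho} gives
\[
\PP(|N_j|\geq b'+\gamma j\text{ for some }j)\leq C'\sum_{j\geq1}(b'+\gamma j)^{-2}\leq\frac{C'}{\gamma b'}.
\]
Add the $l+1$ classes and the first $l$ terms. We find $b>0$, independent of the initial condition, such that with probability at least $1/2$
\[
\sum_{j<k}\ell_j\leq b-\gamma k\qquad\text{for all }k.
\]
If $|e_0|\leq\delta e^{-b}$, then~\eqref{r:eq} gives $r_k\leq\delta e^{-\gamma k}$ on this event, by induction. Between samples the error is $O(c_kr_k)$, and $\log c_k=o(k)$ almost surely. So the filter is locally exponentially convergent, uniformly in $P_0$. Theorem~\ref{main:thm} now yields the following.

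\begin{thm}\label{ekf:thm}
Consider~\eqref{sys:eq} on the compact manifold $\XX$, under (H1), (H2) and (H3). Assume the kinematics has no hidden symmetry. Then, for every large enough $\bar p$ and every initial condition, the filter~\eqref{ekf:eq} converges exponentially with probability one.
\end{thm}

\subsection{Systems on the circle and on the sphere}

Let $\XX$ be $S^1$ or $S^2$. Call \emph{ordinary symmetry} a diffeomorphism other than the identity that preserves $f_1,\dots,f_m$. Its fixed set is $\GG$-invariant, hence empty. So its graph satisfies (S1).

Conversely, suppose first that (S1) holds on $\XX$ itself. On $S^2$ the covering $\Sigma\to S^2$ is trivial. Each component of $\Sigma$ is invariant and is the graph of an ordinary symmetry. On $S^1$, the stabilizer of $z$ preserves the orientation, so it fixes each point of $\Sigma(z)$. Each orbit in $\Sigma$ is then the graph of a covering map without fixed point. Such a map has degree one, so it is an ordinary symmetry.

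A factor of dimension $n$ other than $\XX$ is a finite quotient, and it gives (S1) on $\XX$. The sphere has no factor of dimension one. The only remaining hidden symmetry is thus an invariant metric on $\XX$. This metric is homogeneous, hence round, and its antipodal map is an ordinary symmetry. We have proved the following.

\begin{thm}
On $S^1$ or $S^2$, under (H1) and (H2), statement (ii) of theorem~\ref{main:thm} holds if and only if the identity is the only diffeomorphism that preserves $f_1,\dots,f_m$.
\end{thm}

This simplification fails on the projective plane. The rotation kinematics on it has an invariant metric. Its only factors are itself and a point, and neither satisfies (S1). So (S2) cannot be dropped from definition~\ref{hidden:def}.

\subsection{The non-holonomic car on a closed surface}

Let the car of~\cite{BMR} drive on a closed oriented surface of constant curvature, with speed and turning rate as independent inputs. The state space is the unit tangent bundle. The field $f_1$ generates the geodesic flow, and $f_2$ rotates the heading. Assumption (H1) holds.

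On the round sphere and on a flat torus, the isometries of the surface give ordinary symmetries. On a hyperbolic surface, $\XX=G/\Gamma$ with $G=PSL_2(\RR)$, and $\GG$ is $G$ acting by translations. If $\Comm(\Gamma)\neq\Gamma$, then (S1) holds. Otherwise lemma~\ref{lattice:lem} and theorem~\ref{sync:thm} show that there is no hidden symmetry. This gives the following.

\begin{thm}
For the car on a closed oriented surface of constant curvature, under (H2), statement (ii) of theorem~\ref{main:thm} holds if and only if the curvature is negative and the surface group equals its commensurator in $PSL_2(\RR)$.
\end{thm}

In particular the property fails on every arithmetic surface, since arithmetic lattices have dense commensurators~\cite{Mar}. Arithmetic lattices also show why (S1) must allow several values. Let $\Gamma$ be a maximal cocompact arithmetic lattice of $G$, possibly with torsion. Then the only factors of $G/\Gamma$ are itself and a point, and it has no invariant metric and no ordinary symmetry. Yet it is not synchronizable.

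\section{Conclusion}

For bracket generating kinematics on compact manifolds, we have described everything that can keep two states apart under all common inputs. Under the random inputs of (H2), and for the observers of definition~\ref{obs:def}, this splits the design problem in two.
\begin{itemize}
\item Without hidden symmetry, a local convergence proof is already a global one. In particular the saturated extended Kalman filter is global under infinitesimal observability.
\item With a hidden symmetry, a local proof is not enough. Almost global observers may well exist, but their correction terms must be shaped far from zero error. The invariant errors of~\cite{BMR} are a natural tool for that task.
\end{itemize}
Non-compact state spaces, inputs of prescribed small amplitude, and realistic estimates of the transient are not covered here.

\end{document}
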